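# Collisions You Cannot Hear

Claude

*Autonomous unpublished manuscript*

## Tight Costs for Dynamic Contention Resolution without Collision Detection or a Global Clock

**Abstract.** In contention resolution, packets arrive over time at a slotted multiple access channel, and each must eventually be sent in a slot of its own. Suppose that a slot costs $1$ and a collision costs $\mathcal C$. Known results in this cost model point to a price of about $\sqrt{\mathcal C}$ per success. However, they either stop at the first success or assume collision detection and simultaneous arrivals.

We determine the price of delivering every packet when packets are anonymous, are injected by an adaptive adversary, and have no collision detection, no global clock, and no bound on their number. The optimal expected cost per packet is $\Theta((\mathcal C\log \mathcal C)^{2/3})$. The lower bound holds for all randomized algorithms, and a new algorithm, Tiptoe, matches it. Both bounds come from a tight trade-off: for large $W$, an allowance of $W$ slots per packet permits $\Theta(\log W/\sqrt W)$ collisions per packet and no fewer.

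The exponent $2/3$ needs both handicaps. With collision detection the optimal cost is $\Theta(\sqrt{\mathcal C})$, and with only a global clock it is $O(\sqrt{\mathcal C\log\mathcal C})$.

## 1 Introduction

On a shared channel, a packet gets through only if it is sent alone. The ***wakeup*** problem asks for one such success. The ***contention-resolution*** problem asks for one success per packet, while new packets keep arriving.

Classical analyses charge the same for a collision as for an empty slot. Biswas and Young [8] observe that a collision can be far more expensive, and they charge $\mathcal C$ for it. They solve wakeup at cost close to $\sqrt{\mathcal C}$, provided that $\mathcal C$ is large enough relative to the number of packets. The square root is natural. If $x\ll1$ packets send per slot on average, then a success takes about $1/x$ slots and $x$ collisions, and these costs balance at $x=1/\sqrt{\mathcal C}$.

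The aim behind that work is an efficient channel. If a delivery itself takes time $\mathcal C$, then an overhead of $\sqrt{\mathcal C}$ per packet gives utilization $1-O(1/\sqrt{\mathcal C})$. For this, the overhead must be sustained over all packets, however they arrive. We show that it cannot be sustained without collision detection or a global clock, and we determine what can.

**Why Might One Expect a Square Root?** When $\mathcal C=1$, collision detection is worth only a constant factor: Bender, Kopelowitz, Kuszmaul, and Pettie [5] achieve constant throughput without it. It is tempting to slow such an algorithm down by a factor of $\sqrt{\mathcal C}$. But a newly arrived packet cannot tell an idle channel from one on which every slot is a collision. It must transmit on the first, so it also transmits on the second, and a stream of arrivals can keep a jam alive. The cost is therefore governed by how hard an algorithm can make it to start a jam.

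### 1.1 Model and Notation

Packets have no identifiers and run the same algorithm with independent coins. They know $\mathcal C\ge 2$, but they know no bound on the number of packets. A packet is ***active*** from its injection until it succeeds, and then it leaves.

**Communication.** In each slot, every active packet sends or listens. The slot is ***empty***, a ***success***, or a ***collision*** according to whether it has zero, one, or more senders. Transmissions carry no control information.

**No Collision Detection, No Global Clock.** After each slot, the active packets learn only whether it was a success. A packet knows its ***age***, which is $1$ in the slot of its injection, but it does not know the global slot number. These assumptions hold everywhere except in Theorem 5 and Section 6.

**Arrivals.** Before each slot, an ***adaptive adversary*** injects any number of packets, up to $n$ in total. It sees the whole past, including past coins, but no future coins.

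**Metrics.** A slot is ***active*** if some packet is active in it. For a given algorithm, define

$$W=\sup\frac{E[\text{number of active slots}]}{n},\qquad \kappa=\sup\frac{E[\text{number of collisions}]}{n}.$$

The suprema range over all $n\ge1$ and all adversaries that inject at most $n$ packets. Thus $1/W$ is a guarantee on throughput. Following [7, 8], we take the larger of the two costs, and call $\max\{W,\mathcal C\kappa\}$ the ***cost per packet***. An adversary can repeat itself once the system has emptied, so allowing an additive term independent of $n$ would change nothing.

**Notation.** We write $[a]=\{1,\dots,a\}$ and $z^+=\max\{z,0\}$. All hidden constants are absolute.

### 1.2 Our Results

Our algorithm, ***Tiptoe***, has one integer parameter $h$.

**Theorem 1.** *For every sufficiently large $h$, Tiptoe has $W=O(h^2)$ and $\kappa=O((\log h)/h)$.*

**Theorem 2.** *Every algorithm with $W<\infty$ has $\kappa=\Omega(\log(2W)/\sqrt W)$.*

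**Corollary 3.** *Without collision detection or a global clock, the optimal cost per packet against an adaptive adversary is $\Theta((\mathcal C\log\mathcal C)^{2/3})$.*

If a delivery takes time $\mathcal C$, the best utilization that can be guaranteed is therefore $1-\Theta(\mathcal C^{-1/3}\log^{2/3}\mathcal C)$.

Theorem 2 does not assume that the algorithm is fair or memoryless, and its adversary observes only successes. Its hard instances have exponentially many packets in $\sqrt W$, so it concerns guarantees that hold for every $n$.

The same proof shows that two features of Tiptoe are necessary.

**Theorem 4.** *Consider an algorithm with $W<\infty$.*

1. *Suppose that, until it first hears a success, a packet sends independently in each slot with a probability determined by its age. Then $\kappa=\Omega(1)$, so the cost per packet is $\Omega(\mathcal C)$.*
2. *Let $p_0$ be the first nonzero sending probability of a lone packet. Then $\kappa=\Omega(1/\log(2W/p_0))$.*

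By part 2, for fixed $\epsilon>0$ and large $\mathcal C$, a cost of $\mathcal C^{1-\epsilon}$ per packet requires $1/p_0=2^{\Omega(\mathcal C^\epsilon)}$. An exponentially large initial window, as proposed in [8], is thus unavoidable for contention resolution.

Finally, either missing capability restores the exponent $1/2$.

**Theorem 5.** *Against an adaptive adversary, cost $O(\sqrt{\mathcal C})$ per packet is achievable with collision detection alone, and cost $O(\sqrt{\mathcal C\log\mathcal C})$ is achievable with a global clock alone. Even with both, every algorithm has cost at least $\sqrt{\mathcal C}/4$ per packet.*

## 2 Related Work

Anderton et al. [2] show that collisions can dominate the running time of backoff in WiFi. Biswas, Chakraborty, and Young [7] deliver $n$ simultaneous packets at cost $\tilde O(n\sqrt{\mathcal C})$ using collision detection. Biswas and Young study wakeup without collision detection, first for simultaneous arrivals [8] and then for adaptive arrivals [9].

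The last of these papers is the closest to ours. Its algorithm obtains one success with expected latency $O(\mathcal C^{1/2+\epsilon}\log\mathcal C)$ and expected collision cost $O(\sqrt{\mathcal C})$ when $\mathcal C$ exceeds a suitable multiple of $\log^{1/\epsilon}n$. Otherwise, both bounds are $n\log^{\Theta(1/\epsilon)}n$. The lower bounds in [7, 8, 9] are of square-root type and apply to fair or age-based algorithms. A square-root overhead is also classical for carrier sensing under stochastic arrivals [6].

For unit-cost collisions and adversarial arrivals, constant throughput is achievable with collision detection [4, 13] and without it [5]. The two models are known to separate under external jamming [5, 14], whereas our separation involves no jammer. Cai et al. [10] study the effect of a global clock on latency.

Several of our ingredients come from earlier work. Climbing from an exponentially small sending probability is the idea of [8, 9]. Noise of order $(\log t)/t$, and the split into few and many packets in Lemma 5, are adapted from [5]. Our counters form a stack, as in tree algorithms [11]. Section 6.1 uses multiplicative updates in the style of [3, 13].

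On the lower-bound side, blocking the channel with a stream of arrivals goes back to Jurdziński and Stachowiak [17]. Lemma 10 adapts the correlation argument of Alon et al. [1]; see also the wakeup lower bounds in [15, 18]. Lemma 9 is close in spirit to the energy lower bound of Chang and Jiang [12].

## 3 Algorithm Specification

Set

$$G=4^h,\qquad K=200h^2,\qquad \delta=\frac1{20h}.$$

We use a ***ramp*** $r_a$, ***windows*** $w_j$, and ***noise*** probabilities $\nu_t$, defined for $a,t\ge1$ and $j\ge0$ by

$$r_a=\min\Big\{\frac1e,\ \frac{\delta(1+\delta)^{a-1}}{G^3}\Big\},\qquad w_j=\exp(1.001^j),\qquad \nu_t=\frac{\ln(t+1)}{ht}.$$

*Frames.* The $K$ slots after a success form a ***test frame***, and the next $K$ slots form a ***service frame***. Every success ends the current frame and restarts this layout. A packet that ***takes part*** in a frame sends in its $a$-th slot with probability $r_a$. A frame ***fails*** if it contains no success.

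*Open phases.* All other slots are ***open***. Equivalently, a slot is open if there was no success in the preceding $2K$ slots. An ***open phase*** is a maximal run of open slots, so it can end only with a success. A ***round*** is an open phase together with the frames that precede the next open phase.

```
TIPTOE (for one packet, which starts as a NEWCOMER and leaves on success)

NEWCOMER  Listen until 2K consecutive slots pass without a success.
          Run CALL. Go to FRONT.

FRONT     Take part in each service frame, until one of them fails
            or G of them have been held.
          Wait for the next open phase. Go to CROWD.

CROWD     Run CALL from the first slot of the open phase. In slot t of
            the phase, also flip a noise coin with heads probability ν_t,
            and send if either coin is heads.
          T ← length of the open phase.
          With probability 1/T, take part in the test frame that follows.
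          If that frame has a success:
            counter ← uniform in {1,...,T}. Go to SLEEP.
          Otherwise go to FRONT.

SLEEP     At each later success in a test frame:
            counter ← counter + length of the latest open phase.
          At the start of slots K, 2K, 3K, ... of each open phase:
            counter ← counter − 1.
          As soon as counter = 0: run CALL. Go to FRONT.

CALL      j ← 0.
          For a = 1, 2, ..., until a success is heard:
            Flip a main coin with heads probability min{r_a, 1/w_j}.
            On heads: send, and set j ← j + 1.
```

A packet running CALL is a ***caller***, and $j$ is its ***level***. The noise coin does not affect the level. Callers exist only in open phases, and nobody else sends in those phases. Only the first test frame of a round can have participants. If it contains a success, the test ***passes***.

Every packet in the front, in the crowd, or asleep has heard the latest success. It therefore knows the layout and can measure open phases without a global clock. Sleepers with equal counters form a ***group***. Old counters are raised whenever new ones are drawn, so all members of a group fell asleep at the same test.

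### 3.1 Context and Overview

This subsection is informal.

#### 3.1.1 A Baseline via Repeated Wakeup

One could restart a wakeup algorithm after every success. A ramp that covers $\Theta(h)$ scales, with $\Theta(h)$ slots on each, takes $O(h^2)$ slots and causes $O(1/h)$ expected collisions. However, a large enough backlog overwhelms any ramp, and restarting it after every success makes us pay for that backlog repeatedly. Moreover, by Theorem 4, an age-based schedule cannot recover cheaply from a jam.

#### 3.1.2 Design Choices and Overview

**Where Does the Exponent Come From?** A lone packet must send within $O(W)$ slots. Suppose that it climbs through $H$ scales in this time. The adversary can outnumber the ramp with $e^{O(H)}$ packets, or slip past it by luck with probability $e^{-O(W/H)}$. Either way, some strategy starts a jam at an expected price of $e^{O(\sqrt W)}$ packets. To recover this price, the adversary maintains the jam for $e^{\Theta(\sqrt W)}$ slots, which takes $\Theta(\sqrt W)$ transmissions per slot.

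**Why Doubly Exponential Windows?** We want each packet to contribute as little as possible to a jam. Under CALL, it sends only about $\log h$ times in $e^{O(h)}$ slots. It cannot send much less often, or two packets that have collided would wait too long. This is the source of the logarithm.

**Why a Stack?** The front serves up to $G$ packets in frames that newcomers cannot disturb. Any excess becomes a crowd, whose noise prolongs the next open phase in proportion to its size. The crowd uses the length of that phase to split into small groups, which then return one at a time. Nonempty crowds are exponentially rare, so we can afford the jams that their noise starts.

**Why a Test?** The adversary can prolong an open phase, hoping to fill the stack with empty groups. The test ensures that the expected number of groups created is at most the true size of the crowd.

## 4 Upper Bound

Let $h$ be sufficiently large, and put $\rho=(\ln h)/h$. Since $\ln(1+\delta)\ge1/(21h)$ and $\ln(G^3/\delta)\le4.5h$, the parameters satisfy

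$$2000h\le K\le\sqrt G\le2^h,\qquad r_a=1/e\ \text{ for all }a\ge K/2.\tag{1}$$

The ***contention*** $X_t$ is the sum of the sending probabilities in slot $t$, given the past and that slot's injections. All these probabilities are at most $1/2$, and $1-p\ge4^{-p}$ on $[0,1/2]$. Hence, conditionally on the past,

$$\Pr[\text{success}]\ge X_t4^{-X_t},\qquad\Pr[\text{collision}]\le X_t^2/2.\tag{2}$$

Also, a binomial or Poisson variable $Z$ with mean $y$ satisfies

$$\Pr[Z\le1]\le2E[2^{-Z}]\le2e^{-y/2}.\tag{3}$$

The following standard bounds handle adaptivity.

**Lemma 1.** *Coins are flipped in sequence, each with a heads probability that may depend on the past. Let $Z_k$ be the number of heads among the first $k$ coins, and let $\Lambda_k$ be the sum of their probabilities. For $\lambda>0$, each of the following has probability at most $e^{-\lambda}$ of holding for some $k$:*

*(a) $Z_k=0$ and $\Lambda_k\ge\lambda$;*

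*(b) $\Lambda_k\ge2Z_k+2\lambda$;*

*(c) $Z_k\ge2\Lambda_k+\lambda$.*

*Proof.* The sequences $\mathbf 1[Z_k=0]e^{\Lambda_k}$, $e^{\Lambda_k/2-Z_k}$, and $e^{Z_k-2\Lambda_k}$ are nonnegative supermartingales starting at $1$. Each reaches $e^\lambda$ with probability at most $e^{-\lambda}$. ∎

### 4.1 Calm Slots and Frames

Consider a frame with participants, or an open phase with callers; in the latter case the callers are the participants. Number its slots from the first one that has a participant, and condition on the history up to the start of that slot. Let $M(t)$ count the participants that have started by slot $t$, and let $Y_t=X_1+\dots+X_t$.

In a frame, or in an open phase whose crowd is empty, call slot $t$ ***calm*** if $M(t)\le G^3$ and $Y_{t-1}\le1/\delta-1$. The calm slots form a prefix. An ***overrun*** occurs if some calm slot $t$ has $Y_t>1/\delta-1$ and none of the slots $1,\dots,t$ is a success.

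**Lemma 2.** *Calm slots have contention at most $1$, and together they contain $O(\delta)$ collisions in expectation. An overrun has probability at most $G^{-3}$.*

*Proof.* A participant's sending probability starts at $r_1=\delta/G^3$. From one slot to the next, it increases by at most $\delta$ times its current value. Summing these increases gives, for a calm slot $t$,

$$X_t\le r_1M(t)+\delta Y_{t-1}\le\delta(1+Y_{t-1})\le1.$$

By (2), such a slot is a success with probability at least $X_t/4$. By Lemma 1(a), the calm slots accumulate contention $y$ without a success with probability at most $e^{-y/4}$. Taking $y=20h-1$ bounds the probability of an overrun by $64^{-h}\le G^{-3}$.

Let $Y$ be the total contention of the calm slots. Each contributes at most $1$, so $\Pr[Y>y+1]\le e^{-y/4}$ for all $y>0$. By (2), the expected number of calm collisions is at most $E\sum_{t\text{ calm}}X_t^2\le\delta E[(1+Y)Y]=O(\delta)$. ∎

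**Lemma 3.** *A frame with $m\ge1$ participants fails with probability at most $m/G^3$. Its expected number of collisions is at most $O(\delta)+Km/G^3$.*

*Proof.* Both claims are trivial if $m>G^3$. Otherwise, a slot that is not calm requires an overrun. So does failure, because a failed frame has $Y_K\ge K/(2e)>1/\delta$ by (1). Now apply Lemma 2. ∎

### 4.2 Open Phases

Fix an open phase that has a caller, with slots numbered as above. Let $L$ be the slot of its success, and let $M\ge1$ be its total number of callers. If the crowd is nonempty, slot $1$ is the first slot of the phase. The arguments below allow callers outside the crowd to start at arbitrary, adaptively chosen times.

We first show that a long phase is very likely to contain many collisions.

**Lemma 4.** *For every integer $\tau\ge K$, the probability that $L>\tau$ and slots $1,\dots,\tau$ contain at most $\sqrt\tau$ collisions is at most $\tau^{-4}$.*

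*Proof.* Fix a packet $u$ that is a caller in slot $1$. We split the event into two cases.

Suppose that $u$ still has $w_j\le\tau^{0.9}$ after slot $\tau$. Then its main coin has shown $O(\ln\ln\tau)$ heads. By (1), that coin had probability at least $\tau^{-0.9}$ in at least $\tau/2$ slots. Lemma 1(b) bounds the probability of this case by $\tau^{-5}$.

Otherwise, $u$ has left every level with $\tau^{0.6}\le w_j\le\tau^{0.9}$. There are more than $50$ such levels, since $\log_{1.001}1.5>400$. Call a slot *risky* if $u$ is at one of these levels and another packet sends.

Since $L>\tau$, packet $u$ left each of these levels in a risky slot. Also, every risky slot up to $\tau$ is a collision. Hence its main coin showed heads in at least $50$ of the first $\lfloor\sqrt\tau\rfloor$ risky slots. In each slot, reveal the other packets' coins first. A union bound over the choice of $50$ risky slots bounds the probability of this case by $(\sqrt\tau\cdot\tau^{-0.6})^{50}=\tau^{-5}$. ∎

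Next, we show that a very long phase needs about $1/\rho$ callers per slot.

**Lemma 5.** *There is an absolute constant $c>0$ such that, with $\theta=c/\rho$, every integer $\tau\ge\sqrt G$ satisfies*

$$\Pr[L>\tau\text{ and }M(\tau)\le\theta\tau]\le\tau^{-3}.$$

*Proof.* Note that $\ln\tau\ge h/2$ and $\theta\le\tau$. We work inside the stated event and discard a constant number of subevents, each of probability $O(\tau^{-4})$.

*Bounding the levels.* At least $100$ levels satisfy $\tau^{1.1}\le w_j\le\tau^{1.3}$. A caller leaves any one of them within $\tau$ slots of entering it with conditional probability at most $\tau^{-0.1}$. So it passes all of them by slot $\tau$ with probability at most $\tau^{-10}$. Take a union bound over the first $\lfloor\theta\tau\rfloor$ callers. We may then assume that every caller has $w_j\le\tau^{1.3}$ through the end of slot $\tau$. Each main coin therefore shows at most

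$$J=\log_{1.001}(1.3\ln\tau)=O(\ln\ln\tau)=O(\rho\ln\tau)$$

heads, where the last step uses $\ln\tau\ge h/2$.

*Lower bounding the contention.* Let $\sigma=\lfloor\tau/4\rfloor$, so that $\sigma\ge K$. Suppose that $M(\sigma)\le\tau^{0.4}$. The noise coins in slots $1,\dots,\sigma$ then have total probability at most $\tau^{0.4}\ln^2\tau$. By Lemma 1(c), we may assume that they show at most $3\tau^{0.4}\ln^2\tau$ heads. These slots then contain at most $\tau^{0.4}(J+3\ln^2\tau)\le\sqrt\sigma$ transmissions, and Lemma 4 lets us discard this case.

So assume that $M(\sigma)>\tau^{0.4}$. These callers have all finished their ramps by slot $\tau/2$. Hence $X_t\ge\tau^{0.4}\tau^{-1.3}=\tau^{-0.9}$ for every $t\in(\tau/2,\tau]$.

*Upper bounding the contention.* By slot $\tau$, the main coins show at most $\theta\tau J$ heads in total. By Lemma 1(b), we may assume that their probabilities sum to at most $2\theta\tau J+8\ln\tau$. The noise probabilities in slots $(\tau/2,\tau]$ sum to at most $2\theta\tau\ln(\tau+1)/h$. For small enough $c$, it follows that

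$$\sum_{\tau/2<t\le\tau}X_t\le0.01\,\tau\ln\tau.$$

Consequently, at least $\tau/4$ slots have $\tau^{-0.9}\le X_t\le0.04\ln\tau$. By (2), each has conditional success probability at least $\tau^{-0.96}$. By Lemma 1(a), the probability that this happens without a success is at most $\exp(-\tau^{0.04}/4)$. Altogether, the stated event has probability $O(\tau^{-4})$, which is at most $\tau^{-3}$. ∎

**Lemma 6.** *(a) We have $E[(L-\sqrt G)^+]=O(\rho)E[M]$.*

*(b) If the crowd is empty, then $E[L]=O(K)E[M]$, and the phase has $O(\rho)E[M]$ collisions in expectation.*

*Proof.* For (a), Lemma 5 gives

$$E[(L-\sqrt G)^+]=\sum_{\tau\ge\sqrt G}\Pr[L>\tau]\le\sum_{\tau\ge\sqrt G}\big(\tau^{-3}+\Pr[M>\theta\tau]\big)\le\frac1G+\frac{E[M]}\theta.$$

For (b), a slot that is not calm requires either $M>G^3$ or an overrun. By Markov's inequality and Lemma 2, this has probability at most $2E[M]/G^3$. So the expected number of slots that are not calm is at most

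$$2\sqrt G\,E[M]/G^3+E[(L-\sqrt G)^+]=O(\rho)E[M].$$

The calm slots contain $O(\delta)$ expected collisions, and it remains to count these slots. By (2), a nonempty calm slot is a collision with conditional probability at most $2/3$. Together with Lemma 4, this shows that for $\tau\ge K$ there are more than $\tau$ calm slots with probability at most $\tau^{-4}+(2/3)^{\sqrt\tau}$. Their expected number is therefore at most $K+O(1)$. ∎

### 4.3 Crowds and the Stack

Consider a round whose crowd has size $Q\ge1$, so that $T=L$. We track three quantities:

- $U$ is the number of stack positions created, which is $T$ if the test passes and $0$ otherwise.
- $B$ is the number of packets that fall asleep in a ***big*** group, meaning one with more than $K$ members.
- $R$ is the number of crowd members that go to the front.

All three are $0$ in a round with an empty crowd.

**Lemma 7.** *Given the history at the start of the round, $E[U]\le Q$, $E[B]\le Q/10$, and $E[R]\le E[L]+Q/10$.*

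*Proof.* If $t\le Q/(20h)$, then $Q\nu_t\ge20\ln(t+1)$. A success in slot $t$ requires that at most one noise coin show heads. By (3),

$$\Pr[T\le Q/(20h)]\le\sum_{t\ge1}2(t+1)^{-10}<0.01.$$

Now condition on the open phase, and let $Q'\le Q$ crowd members remain. The test has $Q'/T$ participants in expectation. It therefore passes with probability at most $Q/T$, and so $E[U]\le Q$.

Suppose that $Q/T<20h$. If the test passes, each new sleeper shares its counter with at most $20h$ others in expectation. Its group is big with probability at most $20h/K\le0.01$. Hence $E[B]\le0.02Q$.

Under the same supposition, Lemma 3 shows that the test has participants and still fails with probability at most $20h/G^3\le0.01$. Finally, for any $T$, the event that the test has no participants contributes at most $Q'e^{-Q'/T}\le T$ to the conditional expectation of $R$. Hence $E[R]\le E[L]+0.02Q$. ∎

At most $n$ rounds have a caller, and we ignore all others. We add a subscript $i$ for round $i$, and use a bar for an expected sum over rounds; for example, $\bar M=E\sum_iM_i$. Define

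$$D_i=\begin{cases}L_i&\text{if }Q_i>0,\\(L_i-\sqrt G)^+&\text{if }Q_i=0.\end{cases}$$

The next lemma shows that an average packet is a caller only a constant number of times.

**Lemma 8.** *We have $\bar M\le4n$ and $\bar D=O(\rho n)$.*

*Proof.* Write $M_i=N_i+P_i+Q_i$, where $N_i$ counts the newcomers and $P_i$ the woken sleepers among the callers. We have $\sum_i N_i\le n$. Packets fall asleep only from a crowd, so $\sum_i P_i\le\sum_i Q_i$. Thus

$$\bar M\le n+2\bar Q.\tag{4}$$

Both $\bar M$ and $\bar Q$ are finite, since they are at most $n^2$.

*The front.* The front of round $i$ has size $F_i\le N_i+P_i+R_i\le M_i$. It takes part in at most $G$ service frames. By Lemma 3, one of these fails with conditional probability at most $F_i/G^2$. If none fails, then $Q_{i+1}=(F_i-G)^+$. In every case, $Q_{i+1}\le(F_i-G)^++G$. Since $Q_1=0$ and $\mathbf 1[F_i>G]\le F_i/G$, we obtain

$$\bar Q\le E\sum_i(F_i-G)^++\frac{\bar M}G,\qquad E\sum_i\mathbf 1[Q_i>0]\le\frac{2\bar M}G.\tag{5}$$

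Now $D_i\le\sqrt G\,\mathbf 1[Q_i>0]+(L_i-\sqrt G)^+$. By (5) and Lemma 6(a),

$$\bar D\le2\bar M/\sqrt G+O(\rho)\bar M=O(\rho)\bar M.\tag{6}$$

*The sleepers.* Let $B_i'$ count the packets that wake from big groups in round $i$, so that $\sum_i B_i'\le\sum_i B_i$. At most $\lceil L_i/K\rceil$ groups wake in that round. Therefore

$$P_i\le L_i+K+B_i'\le\sqrt G+D_i+K+B_i'\le G+D_i+B_i'.$$

It follows that $(F_i-G)^+\le N_i+D_i+B_i'+R_i$. By (5) and Lemma 7,

$$\bar Q\le n+2\bar D+\bar Q/5+\bar M/G.$$

Combining this with (4) and (6) gives $\bar M\le3.5n+O(\rho)\bar M$. For large $h$, this implies $\bar M\le4n$, and then (6) bounds $\bar D$. ∎

### 4.4 Performance of Tiptoe

**Theorem 1.** *For every sufficiently large $h$, Tiptoe has $W=O(h^2)$ and $\kappa=O((\log h)/h)$.*

*Proof.* We show that $W=O(K)$ and $\kappa=O(\rho)$. There are three kinds of active slots.

*Slots in frames.* Each success is followed by at most two frames before the layout restarts or an open phase begins. So there are at most $2n$ frames, with at most $2Kn$ slots. Their numbers of participants sum to at most $(G+1)\sum_i M_i$. By Lemmas 3 and 8, their expected number of collisions is $O(\delta n)+K(G+1)\bar M/G^3=O(\rho n)$.

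*Open slots with a caller.* Rounds with a nonempty crowd have at most $\bar D=O(\rho n)$ such slots in expectation, and hence at most that many collisions. By Lemmas 6(b) and 8, the other rounds contribute $O(Kn)$ slots and $O(\rho n)$ collisions.

*Open slots without a caller.* These slots are empty and form a prefix of their phase. If such a slot is active, it has a newcomer or a sleeper. A newcomer starts calling within $2K$ slots, so newcomers account for at most $2K$ of these slots per round.

For sleepers, define a stack height that starts at $0$. It rises by $U_i$ at the test of round $i$, and it falls by $1$, if positive, at every $K$-th slot of an open phase. The height is always at least every sleeper's counter. Nobody falls asleep during an open phase. So if round $i$ has $I_i$ open slots with a sleeper and no caller, then the height falls at least $\lfloor I_i/K\rfloor$ times in that round. By Lemmas 7 and 8,

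$$\bar I\le K(n+\bar U)\le K(n+\bar Q)=O(Kn).$$

Adding the three contributions proves the theorem. ∎

## 5 Lower Bound

Fix any algorithm with $W<\infty$, and let $b=\lceil32W\rceil\ge32$.

Until the first success, a packet receives the same feedback in every slot. Its behavior is therefore described by the random set $S$ of ages at which it would send if no success ever occurred. Different packets have independent copies of $S$. In the ***deaf process***, every packet follows its set forever. This process agrees with the real execution up to and including the first success.

Let $s(A)=E|S\cap[A]|$. Suppose that two packets, with sets $S$ and $S'$, are injected together. If these sets agree on $[a]$, then at least $a$ slots are active. Markov's inequality gives

$$\Pr\big[S\cap[a]=S'\cap[a]\big]\le\frac{2W}a\le\frac b{16a}.\tag{7}$$

This forces a packet to keep sending.

**Lemma 9.** *Let $a_k=b^{3^{k-1}}$. Then $s(a_k)\ge k/2$ for all $k\ge1$. In particular, $s(b)\ge1/2$.*

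*Proof.* Let $\xi_k$ be the $k$-th smallest element of $S$, or $\infty$ if there is none. Let $q_k$ be the probability that $k$ is the least index with $\xi_k>a_k$. On this event, $S\cap[a_k]=\{\xi_1,\dots,\xi_{k-1}\}$, and this set takes at most $a_1\cdots a_{k-1}$ values. By Cauchy–Schwarz and (7),

$$q_k^2\le\frac{b\,a_1\cdots a_{k-1}}{16a_k}=\frac{b^{\,1-(3^{k-1}+1)/2}}{16}\le\frac{b^{1-k}}{16}.$$

Thus $q_k\le5^{1-k}/4$, and $\sum_kq_k<1/2$. With probability at least $1/2$, we have $\xi_k\le a_k$ for every $k$. ∎

The adversary injects ***at rate*** $x$ by injecting an independent Poisson number of packets, with mean $x$, in each slot. Let $\pi(x)$ be the probability that this produces no success in the first $b$ slots, starting from an empty system. Call $H\ge1$ an ***ignition bound*** if, for every $y\ge1$, some $x\in[y,ye^H]$ has $\pi(x)\ge e^{-H}$.

The next proof uses Harris's inequality [16]: for increasing events in finitely many independent real random variables, the probability that all occur is at least the product of their probabilities.

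**Lemma 10.** *The value $H=\sqrt{5b}$ is an ignition bound.*

*Proof.* Run the deaf process at rate $x$ for $b$ slots. For nonempty $V\subseteq[b]$, let $Z_V$ count the packets that send in exactly the slots of $V$. By Poisson thinning, the $Z_V$ are independent Poisson variables with means $x\,\omega(V)$, where the weights $\omega(V)$ do not depend on $x$.

Order the slots greedily as $t_1,\dots,t_b$. Let $\mathcal V_i$ be the family of sets that avoid $t_1,\dots,t_{i-1}$. Choose $t_i$ to be a remaining slot that minimizes the total weight of the sets in $\mathcal V_i$ containing it. Let $d_i$ be this minimum, and let $m_i=\max_{j\le i}d_j$. None of this depends on $x$.

Given $x$, let $k$ be the least index with $xm_k>4$, or $k=b+1$ if there is none. No success occurs if both of the following events hold:

1. $Z_V=0$ for every $V\notin\mathcal V_k$.
2. Each of $t_k,\dots,t_b$ has at least two senders whose sets lie in $\mathcal V_k$.

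These two events are independent. The first has probability $\exp(-x\sum_{i<k}d_i)\ge\prod_{i<k}e^{-xm_i}$.

For the second, fix $i\ge k$. Then $m_i=d_j$ for some $j$ with $k\le j\le i$. Slot $t_i$ was available at step $j$, and $\mathcal V_j\subseteq\mathcal V_k$. So the sets in $\mathcal V_k$ that contain $t_i$ have total weight at least $m_i$. By (3), they supply two senders with probability at least

$$1-2e^{-xm_i/2}\ge\exp(-4e^{-xm_i/2}),$$

where we used $xm_i>4$. These events are increasing in the $Z_V$, so Harris's inequality gives

$$-\ln\pi(x)\le\sum_{i=1}^b\phi(xm_i),\qquad\text{where }\ \phi(z)=\begin{cases}z&\text{if }z\le4,\\4e^{-z/2}&\text{if }z>4.\end{cases}$$

Now take $x=ye^u$ with $u$ uniform in $[0,H]$. Since $\int_0^\infty\phi(z)\,dz/z<5$, the sum has mean at most $5b/H=H$. Some choice of $u$ therefore gives $\pi(x)\ge e^{-H}$. ∎

Starting a jam is expensive and rarely works. However, the adversary pays to maintain the jam only when it has worked.

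**Lemma 11.** *If $H$ is an ignition bound and $A\ge b$ is an integer, then $\kappa=\Omega\big(s(A)/(H+\ln A)\big)$.*

*Proof.* Set

$$\ell=\lceil2A^2e^{2H}\rceil,\qquad\mu=2\ln(4\ell e^H),\qquad\lambda=\mu/s(A).$$

Then $\mu=O(H+\ln A)$. Since $1/2\le s(A)\le A$, we have $\mu/A\le\lambda\le2\mu$. Choose $x\in[2\mu,2\mu e^H]$ such that $\pi:=\pi(x)\ge e^{-H}$.

A ***trial*** starts from an empty system. The adversary injects at rate $x$ in slots $1,\dots,A$, and at rate $\lambda$ in slots $A+1,\dots,\ell$. It stops injecting at the first success.

*The price of a trial.* Injections after slot $A$ occur with probability at most $\pi$. Also, $xA\le2\mu Ae^H\le\pi\lambda\ell$. So a trial uses at most $2\pi\lambda\ell$ packets in expectation.

*The damage of a trial.* Consider the deaf process in which the injections continue through slot $\ell$. The number of senders in slot $t$ is Poisson. For $b<t\le A$, its mean is $x\,s(t)\ge\mu$. For $A<t\le\ell$, its mean is at least $\lambda s(A)=\mu$, because $x\ge\lambda$.

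By (3), some slot in $(b,\ell]$ has fewer than two senders with probability at most $2\ell e^{-\mu/2}=e^{-H}/2\le\pi/2$. So, with probability at least $\pi/2$, the first $b$ slots contain no success and every slot in $(b,\ell]$ is a collision. The real trial then agrees with the deaf process and has at least $\ell/2$ collisions.

*Repetition.* After a trial, the adversary counts successes until all packets have left. This happens almost surely, as one sees by applying $W<\infty$ to the trial truncated at each finite budget. The adversary then starts a new trial. No packet survives and there is no global clock, so the trials are independent and identically distributed.

Run $k$ trials, and let $k\to\infty$. By the law of large numbers, with probability $1-o(1)$ they use at most $n=\lceil3k\pi\lambda\ell\rceil$ packets and cause at least $(k\pi/3)(\ell/2)$ collisions. Truncating the adversary at $n$ packets does not affect this event. Hence

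$$\kappa\ge\frac1{18\lambda}=\frac{s(A)}{18\mu}.\qquad∎$$

**Theorem 2.** *Every algorithm with $W<\infty$ has $\kappa=\Omega(\log(2W)/\sqrt W)$.*

*Proof.* Let $k$ be the largest integer with $3^{k-1}\ln b\le\sqrt b$. Then $k\ge1$ and $k=\Omega(\log b)$. For $A=a_k$, we have $\ln A\le\sqrt b$, and $s(A)\ge k/2$ by Lemma 9. Apply Lemma 11 with the ignition bound from Lemma 10. ∎

*Proof of Corollary 3.* For the upper bound, use Theorem 1 with $h=\Theta((\mathcal C\log\mathcal C)^{1/3})$. For the lower bound, either $W>(\mathcal C\ln\mathcal C)^{2/3}$, or Theorem 2 gives

$$\mathcal C\kappa=\Omega\Big(\frac{\mathcal C\log\mathcal C}{(\mathcal C\log\mathcal C)^{1/3}}\Big)=\Omega\big((\mathcal C\log\mathcal C)^{2/3}\big).\qquad∎$$

*Proof of Theorem 4.* For part 1, let $p_a$ be the sending probability at age $a$. Two copies of $S$ agree on $[A]$ with probability

$$\prod_{a\le A}\big(1-2p_a(1-p_a)\big)\ge16^{-s(A)}.$$

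By (7), $s(A)\ge\log_{16}(16A/b)$. Apply Lemmas 10 and 11, and let $A\to\infty$.

For part 2, let $a_0$ be the least age with $\Pr[a_0\in S]>0$, so that this probability is $p_0$. Given $y\ge1$, inject at rate $x=2y\ln(4b)/p_0$. In the deaf process, the slots before $a_0$ are empty. Every other slot has a Poisson number of senders with mean at least $2\ln(4b)$. By (3) and a union bound, $\pi(x)\ge1/2$. Thus $H=\ln(2\ln(4b)/p_0)$ is an ignition bound, and Lemma 11 with $A=b$ gives the claim. ∎

## 6 Restoring the Square Root

We now prove Theorem 5, starting with its lower bound. Let $\xi$ be the first slot in which a lone packet, injected in slot $1$, sends. Then $\Pr[\xi\le2W]\ge1/2$. Two packets injected in slot $1$ collide if their copies of $\xi$ agree. By Cauchy–Schwarz, this has probability at least $1/(8W)$. Hence $\kappa\ge1/(16W)$, and $\max\{W,\mathcal C\kappa\}\ge\sqrt{\mathcal C}/4$.

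### 6.1 With Collision Detection

Let $\gamma=\min\{1/256,\mathcal C^{-1/2}\}$. Each packet starts with sending probability $p=\gamma$. After an empty slot, it sets $p\leftarrow\min\{\gamma,(1+\gamma)p\}$. After any other slot, it halves $p$.

**Lemma 12.** *This algorithm has $W=O(1/\gamma)$ and $\kappa=O(\gamma)$, and hence cost $O(\sqrt{\mathcal C})$ per packet.*

*Proof.* Fix a finite horizon. Let $v$ and $z$ be the expected numbers of active slots and collisions within it. The expected number of nonempty slots is at most $n+z$.

Let $\Phi=\ln(\gamma/p_{\min})\ge0$, where $p_{\min}$ is the least sending probability of an active packet. Set $\Phi=0$ if no packet is active. Only nonempty slots can raise $\Phi$, each by at most $\ln2$.

An empty slot with $\Phi\ge\ln(1+\gamma)$ lowers $\Phi$ by $\ln(1+\gamma)\ge\gamma/2$. An active slot with $\Phi<\ln(1+\gamma)$ is nonempty with probability at least $\gamma/2$. Therefore

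$$v\le\Big(1+\frac{2\ln2}\gamma+\frac2\gamma\Big)(n+z)\le\frac{4(n+z)}\gamma.$$

Let $g_t\ge1-e^{-X_t}$ be the conditional probability that slot $t$ is nonempty. Its collision probability is at most $X_tg_t$. The slot changes the contention by at most $\gamma X_t-X_tg_t/2$ in expectation, and each injection adds $\gamma$. Contention is nonnegative, so

$$E\sum_tX_tg_t/2\le\gamma n+E\sum_t\gamma X_t.$$

If $X_t\ge8\gamma$, then $g_t\ge4\gamma$. Thus every active slot satisfies $\gamma X_t\le X_tg_t/4+8\gamma^2$. It follows that

$$z\le E\sum_tX_tg_t\le4\gamma n+32\gamma^2v\le4\gamma n+128\gamma(n+z).$$

Hence $z\le264\gamma n$ and $v=O(n/\gamma)$, uniformly in the horizon. ∎

### 6.2 With a Global Clock

We modify Tiptoe. Keep the formulas for $\delta$, $r_a$, and $\nu_t$, but set

$$G=h^{100},\qquad K=\lceil13000\,h\ln h\rceil,\qquad\rho=1/h.$$

Since $\ln(G^3/\delta)\le302\ln h$, condition (1) still holds for large $h$.

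Use the clock to divide time into ***blocks*** of $K$ slots, and replace CALL as follows. In its $a$-th full block, a caller takes part with probability $q_a=\min\{1,100/a\}$ in a frame that occupies this block. Apart from the crowd's noise, it is otherwise silent. It still stops at the first success.

**Lemma 13.** *For sufficiently large $h$, the modified algorithm has $W=O(h\log h)$ and $\kappa=O(1/h)$.*

*Proof.* Lemma 3 needs only (1). Sections 4.3 and 4.4 need only (1), Lemmas 3 and 6, and $1/h\le\rho=o(1)$. Lemma 6(a) follows from Lemma 5 as before. It therefore suffices to prove Lemmas 5 and 6(b) for the new CALL.

*Lemma 5.* Take $\theta=h/200$ and $\tau\ge\sqrt G=h^{50}$, so that $K\le\tau^{0.04}$. Condition on the history at the start of a full block, and pick a slot in that block. Let $X$ be the expected number of senders in this slot if the phase were to run through the whole block.

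Callers that start in mid-block are silent, and the others act independently. By (2), the phase ends in this block with conditional probability at least $X4^{-X}$. We show that these conditional probabilities, over the blocks that end by slot $\tau$, sum to at least $3\ln\tau$ whenever $L>\tau$ and $M(\tau)\le\theta\tau$. Lemma 1(a) then gives the claim.

First suppose that $M(\lfloor\tau/4\rfloor)\le\tau^{0.4}$. The first $\lfloor\tau^{0.9}\rfloor$ full blocks end by slot $\tau/4$. Pick the last slot of each. The values of $X$ sum to $O(\tau^{0.4}\ln^2\tau)$, so at most $\sqrt\tau$ of them exceed $1$. The first caller ensures that $X\ge q_a/e$ in block $a$. Since $q_a$ is nonincreasing, the sum of the conditional probabilities is at least

$$\frac1{4e}\sum_{\sqrt\tau<a\le\tau^{0.9}}\frac{100}a\ge3\ln\tau.$$

Now suppose that $M(\lfloor\tau/4\rfloor)>\tau^{0.4}$. At least $\tau/(3K)$ blocks lie inside $(\tau/2,\tau]$. In each, pick a slot whose ramp value lies in $[h^{-3},2h^{-3}]$. Then $X\ge\tau^{0.4}\tau^{-1}h^{-3}\ge\tau^{-0.66}$.

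The noise contributes at most $0.02\ln\tau$ to each $X$. The ramps contribute $O(\theta\tau h^{-3}\ln\tau)=o((\tau/K)\ln\tau)$ in total. So at least $\tau/(6K)$ of these blocks have $X\le0.04\ln\tau$. The sum is then at least $(\tau/(6K))\,\tau^{-0.66}\tau^{-0.06}\ge3\ln\tau$.

*Lemma 6(b).* The first full block ends within $2K$ slots. It holds a frame with at least one and at most $M$ participants, and nobody sends before it. By Lemma 3, this frame has $O(\rho)E[M]$ expected collisions, and it fails with probability at most $E[M]/G^3$. The expected number of later slots is at most

$$\sqrt G\,E[M]/G^3+E[(L-\sqrt G)^+]=O(\rho)E[M].\qquad∎$$

Taking $h=\Theta(\sqrt{\mathcal C/\log\mathcal C})$ gives cost $O(\sqrt{\mathcal C\log\mathcal C})$ per packet. This completes the proof of Theorem 5.

## 7 Conclusion and Future Work

Without collision detection or a global clock, delivering adaptively injected packets costs $\Theta((\mathcal C\log\mathcal C)^{2/3})$ each. Collision detection is worth only a constant factor when collisions are cheap, but it is worth a polynomial factor in $\mathcal C$ when they are expensive.

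Our adversary reacts to successes, and we do not know the optimal cost against an oblivious one. With a global clock, a gap of $\sqrt{\log\mathcal C}$ remains. Finally, Tiptoe listens in every slot, has large constants, and is analyzed only in expectation. It would be useful to improve on each of these.
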